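# A Short Proof of the Error Bounds for Smoothed Dinkelbach-Type Methods

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Birbil, Frenk and Zhang bounded the error with which two smoothed Dinkelbach-type methods for generalized fractional programming terminate. This note derives both bounds, with their original constants, from one short argument. It assumes a finite optimal value and denominators bounded below by a positive constant on the feasible region. For the unconstrained method, the bound involves a Lagrange multiplier of a tightened problem, as the original does. The proof uses only the definition of that multiplier and one elementary inequality. It needs no duality theorem, no convexity and no optimal solutions. The same argument covers the relaxed stopping rule, for which we correct two statements of the original report.

**Keywords.** Generalized fractional programming, Dinkelbach-type methods, smoothing, error analysis

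## 1 Introduction

Replacing a hard subproblem by a smooth one saves effort and costs accuracy. Whoever sets the smoothing parameter needs an estimate of that cost, preferably one whose justification can be checked at a glance.

In generalized fractional programming (GFP) one minimizes the largest of finitely many ratios. The standard method [Crouzeix, Ferland and Schaible, 1985] extends the single-ratio scheme of [Dinkelbach, 1967] and solves a sequence of nonsmooth parametric problems. The method of centers [Roubi, 2000] makes these problems unconstrained. Inexact versions have been studied through proximal regularization [Roubi, 2002] and bundle methods [Strodiot, Crouzeix, Ferland and Nguyen, 2008].

The report [Birbil, Frenk and Zhang, 2004], referred to below as BFZ, smooths the max function instead. Its main result is a pair of bounds on the error at termination: Lemma 3.2 with relation (3.12) for the constrained method, and Lemma 3.5 for the unconstrained one. The two are proved separately. The first proof works with an optimal solution and its active ratios. The second goes through a perturbation lemma that invokes strong duality twice, together with the characterization of the optimal value as the root of a parametric function. We know of no other proof of these bounds. A later report with the same title [Birbil, Frenk and Zhang, 2007] was not available to us.

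The idea of this note is to treat both methods as one algorithm and to work pointwise. The error bound then follows by applying a one-line lemma twice. From BFZ we keep the passage through a tightened feasible region, which already appears in the statement of their result. Their duality argument is replaced by evaluating the Lagrangean at a feasible point, the textbook device of sensitivity analysis [Boyd and Vandenberghe, 2004, Section 5.6]. These ingredients are not new. Our contribution is to show that they suffice. The complete proof consists of Lemma 2.1 and Theorem 3.1. The remaining text translates the theorem into the statements of BFZ and records some consequences.

## 2 Generalized Fractional Programming and The Dinkelbach Method

Let $f_i, g_i$, $i\in I:=\{1,\dots,m\}$, and $h_j$, $j\in J$, be real functions on $\mathbb R^n$, where $J$ is finite and possibly empty. Given $D\subseteq\mathbb R^n$, put

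$$X:=\{x\in D: h_j(x)\le 0,\ j\in J\}$$

and consider

$$\lambda^*:=\inf_{x\in X}p(x),\qquad p(x):=\max_{i\in I}\frac{f_i(x)}{g_i(x)}. \tag{P}$$

The following assumption is in force throughout. BFZ make it too: they require $g_*>0$ in their error bounds and take (P) to be solvable.

**Assumption 2.1** *The set $X$ is nonempty, $g_*:=\inf_{x\in X}\min_{i\in I}g_i(x)>0$, and $\lambda^*$ is finite.*

Dinkelbach-type methods work with the functions

$$\phi(\lambda,x):=\max_{i\in I}\{f_i(x)-\lambda g_i(x)\},\qquad \psi(\lambda,x):=\max\{\phi(\lambda,x),\ h_j(x)\ (j\in J)\}.$$

The *constrained case* is $J=\emptyset$, so that $D=X$ and $\psi=\phi$. The *unconstrained case* is $D=\mathbb R^n$ with $J\neq\emptyset$.

We need only one fact about ratios. Estimates of this kind go back to [Crouzeix, Ferland and Schaible, 1985].

**Lemma 2.1** *If $x\in X$, $c\ge0$ and $\phi(\lambda,x)\ge-c$, then $p(x)\ge\lambda-c/g_*$.*

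*Proof.* Some $i$ satisfies $f_i(x)-\lambda g_i(x)\ge -c$. Divide by $g_i(x)\ge g_*$. □

## 3 The Approximation Approach

The function $\psi$ is a maximum of $s:=m+|J|$ terms. BFZ replace this maximum by a smooth function depending on a parameter $\varepsilon>0$. Of the resulting function $\psi_\varepsilon$ we use only the property

$$\psi(\lambda,x)\le\psi_\varepsilon(\lambda,x)\le\psi(\lambda,x)+\beta, \tag{3.1}$$

where $\beta\ge 0$ is the constant they denote by $\beta_s(\varepsilon)$. For example, the entropy-type function $\varepsilon\log\sum_{l=1}^s\exp(y_l/\varepsilon)$ gives $\beta=\varepsilon\log s$ [Ben-Tal and Teboulle, 1989]. We write $\psi_\varepsilon(\lambda):=\inf_{x\in D}\psi_\varepsilon(\lambda,x)$ and fix a stopping tolerance $\delta\ge0$.

**Algorithm 3.1** Both Cases with Approximation

1. Start from any $x_0\in X$, with $k:=1$.
2. Let $\lambda_k:=p(x_{k-1})$.
3. If $\psi_\varepsilon(\lambda_k)\ge-\delta$, stop with output $(\lambda_k,x_{k-1})$. Otherwise pick $x_k\in D$ with $\psi_\varepsilon(\lambda_k,x_k)<-\delta$, increase $k$ by one and go to Step 2.

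For $\delta=0$ the two cases are Algorithms 3.1 and 3.2 of BFZ. By (3.1), every point picked in Step 3 has $h_j(x_k)<0$ for all $j\in J$. Hence all iterates lie in $X$, and $\lambda_k\ge\lambda^*$.

To state the bound, take $\rho>0$ such that the tightened region

$$X_\rho:=\{x\in D:h_j(x)\le-\rho,\ j\in J\}\subseteq X$$

is nonempty, and let $v_\rho:=\inf_{y\in X_\rho}p(y)$. This number is finite, since $v_\rho\ge\lambda^*$. Consider the problem

$$\inf_{y\in X_\rho}\phi(v_\rho,y). \tag{$Q_\rho$}$$

As usual [Bertsekas, 1995], a *Lagrange multiplier* of $(Q_\rho)$ is a vector $\mu\ge0$ with

$$\inf_{x\in D}\Big\{\phi(v_\rho,x)+\sum_{j\in J}\mu_j\big(h_j(x)+\rho\big)\Big\}=\inf_{y\in X_\rho}\phi(v_\rho,y). \tag{3.2}$$

**Theorem 3.1** *Let Assumption 2.1 hold, and let $\lambda\in\mathbb R$ and $\tau\ge0$ satisfy $\psi_\varepsilon(\lambda)\ge\beta-\tau$. If $\rho>\tau$, $X_\rho\ne\emptyset$ and $\mu$ is a Lagrange multiplier of $(Q_\rho)$, then*

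$$\lambda-\lambda^*\le\frac{\tau+\rho\|\mu\|_1}{g_*}.$$

*In particular, if Algorithm 3.1 stops at iteration $k_0$, this holds with $\lambda=\lambda_{k_0}$ and $\tau=\beta+\delta$.*

*Proof.* Let $y\in X_\rho$. By (3.1) we have $\psi(\lambda,y)\ge-\tau$, while every $h_j(y)\le-\rho<-\tau$. So $\phi(\lambda,y)\ge-\tau$, and Lemma 2.1 gives

$$v_\rho\ge\lambda-\tau/g_*. \tag{3.3}$$

The right side of (3.2) is nonnegative, because $p\ge v_\rho$ on $X_\rho$. Evaluating the left side at any $x\in X$, where every $h_j(x)\le 0$, yields $\phi(v_\rho,x)\ge-\rho\|\mu\|_1$. Lemma 2.1 now gives

$$\lambda^*\ge v_\rho-\rho\|\mu\|_1/g_*. \tag{3.4}$$

Add (3.3) and (3.4). □

### 3.1 Constrained Case with Approximation

If $J=\emptyset$, then $X_\rho=X$ for every $\rho$, and the empty vector is a multiplier. At an arbitrary iteration $k$ take $\tau:=\beta-\psi_\varepsilon(\lambda_k)$. This is nonnegative by (3.1), since $\phi(\lambda_k,x_{k-1})=0$. Theorem 3.1 then reads

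$$0\le\lambda_k-\lambda^*\le\frac{\beta-\psi_\varepsilon(\lambda_k)}{g_*},$$

where the upper bound is trivial if $\psi_\varepsilon(\lambda_k)=-\infty$. This is Lemma 3.2 of BFZ. At termination it gives

$$0\le\lambda_{k_0}-\lambda^*\le\frac{\beta+\delta}{g_*},$$

which is their relation (3.12) for $\delta=0$ and the error bound of their Lemma 4.1 for $\delta>0$.

### 3.2 Unconstrained Case with Approximation

Now let $D=\mathbb R^n$, $J\ne\emptyset$ and $\delta=0$. Here $\beta>0$, since a smooth function cannot equal the maximum of two or more variables. So we may take $\tau=\beta$ and $\rho=2\beta$. For every multiplier $\mu$ of $(Q_{2\beta})$, the output satisfies $x_{k_0-1}\in X$ and

$$0\le\lambda_{k_0}-\lambda^*\le\frac{\beta\,(1+2\|\mu\|_1)}{g_*}. \tag{3.5}$$

This is Lemma 3.5 of BFZ, whose $\kappa$ is $-\beta$ and whose $\mu_*(2\kappa e)$ is our $\mu$. Their Lemma 3.4 is inequality (3.4).

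BFZ also assume that the functions $f_i$, $-g_i$ and $h_j$ are convex, that $f_i\ge0$ on $X$, and that some $\bar x$ has $\max_jh_j(\bar x)<-2\beta$. None of this entered the proof above. It serves only to guarantee that the multiplier named in the statement exists. Indeed, under these conditions $v_{2\beta}\ge0$, so $(Q_{2\beta})$ is a convex program with finite value and a strictly feasible point. Every such program with real-valued data on $\mathbb R^n$ has a Lagrange multiplier [Rockafellar, 1970, Theorem 28.2], and its multipliers are then exactly its dual optimal solutions. Thus (3.5) has the full strength of the original statement.

Allowing any $\rho>\tau$, instead of fixing $\rho=2\beta$, makes the bound sharp.

**Example 3.1** Take $D=\mathbb R$, $f_1(x)=x$, $g_1(x)=1$ and the single constraint $h_1(x)=-x$, so that $\lambda^*=0$ and $g_*=1$. Use the entropy-type function, with $\beta=\varepsilon\log2$. Put $\tau=\beta+\delta$ and start at $x_0=2\tau$. The arithmetic-geometric mean inequality gives, for every $x$,

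$$\psi_\varepsilon(\lambda_1,x)=\varepsilon\log\Big(\exp\frac{x-2\tau}{\varepsilon}+\exp\frac{-x}{\varepsilon}\Big)\ge\beta-\tau=-\delta .$$

The algorithm therefore stops at once, with error $2\tau$. Here $v_\rho=\rho$, and the Lagrangean in (3.2) is $(1-\mu)(x-\rho)$, so the only multiplier is $\mu=1$. Theorem 3.1 gives the bound $\tau+\rho$, which tends to the true error as $\rho\downarrow\tau$.

## 4 Further Observations

### 4.1 Weaker Stopping Condition

For the unconstrained case with $\delta>0$, Lemma 4.2 of BFZ states without proof that (3.5) remains valid. This is not so. In Example 3.1 that bound equals $3\beta$, whereas the error $2\beta+2\delta$ is larger as soon as $\delta>\beta/2$. Theorem 3.1 with $\tau=\beta+\delta$ is a correct replacement.

The progress per iteration comes from the identity

$$\lambda_{k+1}-\lambda_k=\max_{i\in I}\frac{f_i(x_k)-\lambda_kg_i(x_k)}{g_i(x_k)}, \tag{4.1}$$

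in which every numerator is below $-\delta$. In particular, the sequence $\lambda_k$ is strictly decreasing. If the index $i$ attains $\phi(\lambda_k,x_k)$ and the index $l$ attains $p(x_k)$, then (4.1) shows

$$\frac{\phi(\lambda_k,x_k)}{g_i(x_k)}\le\lambda_{k+1}-\lambda_k\le\frac{\phi(\lambda_k,x_k)}{g_l(x_k)}\le\frac{\psi(\lambda_k,x_k)}{g_l(x_k)}. \tag{4.2}$$

This contains Lemmas 3.1 and 3.3 of BFZ.

**Lemma 4.1** *Let Assumption 2.1 hold. If $\delta>0$ and $g^*:=\sup_{x\in X}\max_{i\in I}g_i(x)<\infty$, then Algorithm 3.1 stops at an iteration*

$$k_0\le1+\frac{(\lambda_1-\lambda^*)g^*}{\delta}.$$

*Proof.* By (4.1), each iteration that does not stop lowers $\lambda_k$ by at least $\delta/g^*$, and $\lambda_k$ never falls below $\lambda^*$. □

Lemmas 4.1 and 4.2 of BFZ give this count without the term 1. The term is needed, since an optimal $x_0$ gives $\lambda_1=\lambda^*$ and $k_0=1$.

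### 4.2 Normalization

The normalization of [Crouzeix, Ferland and Schaible, 1986] divides $f_i$ and $g_i$ at iteration $k$ by the positive constant $g_i(x_{k-1})$. This changes neither $p$ nor $X$. Since (4.2) and Theorem 3.1 each concern a single iteration, both apply to the rescaled data. The first becomes Lemma 4.3 of BFZ. In the constrained case the second gives

$$0\le\lambda_{k_0}-\lambda^*\le\frac{\beta+\delta}{\bar g_*},\qquad \bar g_*:=\inf_{x\in X}\min_{i\in I}\frac{g_i(x)}{g_i(x_{k_0-1})}>0.$$

### 4.3 Additional Remarks

The multiplier in (3.5) depends on $\beta$ and is not known in advance. For convex data, Lemma 2.1 also gives a bound that involves no multiplier. The proof moves towards a strictly feasible point, a classical device [Robinson, 1975]. For ordinary convex programs, a related estimate appears in [Lin, Ma, Nadarajah and Soheili, 2020, Lemma 6].

**Lemma 4.2** *Let Assumption 2.1 hold. Suppose that $D$ is convex, the functions $f_i$, $-g_i$ and $h_j$ are convex on $D$, and $f_i\ge0$ on $X$. Let $\bar x\in D$ satisfy $h_j(\bar x)\le-\sigma$ for all $j\in J$, where $\sigma>\tau:=\beta+\delta$, and put $F:=\max_{i\in I}f_i(\bar x)$. If Algorithm 3.1 stops at iteration $k_0$, then*

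$$0\le\lambda_{k_0}-\lambda^*\le\frac{\tau(\sigma+F)}{g_*(\sigma-\tau)}.$$

*Proof.* Since $\lambda:=\lambda_{k_0}\ge0$, the function $\phi(\lambda,\cdot)$ is convex on $D$ and $\phi(\lambda,\bar x)\le F$. For $x\in X$ and $\tau/\sigma<t<1$, the point $y:=(1-t)x+t\bar x$ has $h_j(y)<-\tau$ for all $j$. The stopping rule and (3.1) give $\psi(\lambda,y)\ge-\tau$, and hence

$$-\tau\le\phi(\lambda,y)\le(1-t)\phi(\lambda,x)+tF.$$

Letting $t\downarrow\tau/\sigma$ yields $\phi(\lambda,x)\ge-\tau(\sigma+F)/(\sigma-\tau)$. Apply Lemma 2.1. □

Under these assumptions, a user who wants accuracy $\eta>0$ at termination may choose any $\varepsilon$ and $\delta$ with

$$\beta+\delta\le\frac{\eta g_*\sigma}{\sigma+F+\eta g_*}.$$

Any positive lower bound on $g_*$ can be used in its place.

## 5 Conclusion

The termination bounds of Birbil, Frenk and Zhang are two instances of one inequality. The stopping rule compares the computed value with the optimum of a tightened problem, and the multiplier compares that optimum with $\lambda^*$. Each comparison is a division by a denominator that is at least $g_*$. Convexity is needed only to guarantee that the multiplier exists, or to replace it by explicit data as in Lemma 4.2.

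## References

Ben-Tal, A. and M. Teboulle. A smoothing technique for nondifferentiable optimization problems. In *Optimization*, Lecture Notes in Mathematics 1405, pages 1–11. Springer, 1989.

Bertsekas, D.P. *Nonlinear Programming*. Athena Scientific, Belmont, 1995.

Birbil, Ş.İ., Frenk, J.B.G. and S. Zhang. Generalized fractional programming with user interaction. ERIM Report ERS-2004-033-LIS, Erasmus University Rotterdam, 2004.

Birbil, Ş.İ., Frenk, J.B.G. and S. Zhang. Generalized fractional programming with user interaction. Technical Report SU_FENS_2007/0008, Sabancı University, 2007.

Boyd, S. and L. Vandenberghe. *Convex Optimization*. Cambridge University Press, 2004.

Crouzeix, J.-P., Ferland, J.A. and S. Schaible. An algorithm for generalized fractional programs. *Journal of Optimization Theory and Applications*, 47:35–49, 1985.

Crouzeix, J.-P., Ferland, J.A. and S. Schaible. A note on an algorithm for generalized fractional programs. *Journal of Optimization Theory and Applications*, 50:183–187, 1986.

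Dinkelbach, W. On nonlinear fractional programming. *Management Science*, 13:492–498, 1967.

Lin, Q., Ma, R., Nadarajah, S. and N. Soheili. A parameter-free and projection-free restarting level set method for adaptive constrained convex optimization under the error bound condition. arXiv:2010.15267, 2020.

Robinson, S.M. An application of error bounds for convex programming in a linear space. *SIAM Journal on Control*, 13:271–273, 1975.

Rockafellar, R.T. *Convex Analysis*. Princeton University Press, 1970.

Roubi, A. Method of centers for generalized fractional programming. *Journal of Optimization Theory and Applications*, 107:123–143, 2000.

Roubi, A. Convergence of prox-regularization methods for generalized fractional programming. *RAIRO Operations Research*, 36:73–94, 2002.

Strodiot, J.-J., Crouzeix, J.-P., Ferland, J.A. and V.H. Nguyen. An inexact proximal point method for solving generalized fractional programs. *Journal of Global Optimization*, 42:121–138, 2008.
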